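\documentclass[journal,draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{A Tight Factor-of-Two Loss for Injective Interference Relay Channels under Maximal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang, Lee, Chung and Suh found the capacity region of a class of injective deterministic interference relay channels under the average error criterion. We determine what fraction of that region can be guaranteed under the maximal error criterion, with deterministic codes as in their model. One half is always achievable, and this constant is best possible for every rate of the relay link. The proof rests on a new outer bound, which we apply in two settings. For two explicit families of channels, we find the maximal-error capacity region at all link rates, to within a gap that vanishes along a sequence of growing alphabets. In one family the relay nearly doubles the average-error sum capacity, but adds a vanishing amount under maximal error even when its link is unlimited. We also give a butterfly channel on which a small change to the relay's observation removes almost all of the network coding gain under maximal error.
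\end{abstract}

\section{Introduction}
El Gamal and Costa \cite{EC} found the capacity region of the injective deterministic interference channel, and Kim \cite{Kim} found the capacity of a class of deterministic relay channels with a noiseless relay link. Kang, Lee, Chung and Suh \cite{KLCS} brought these two settings together. They combined Han--Kobayashi coding \cite{HK} with noisy network coding \cite{NNC}, and proved that the resulting scheme is optimal for a class of injective interference relay channels (IRCs). Constant-gap results for related channels appear in \cite{ZY,BPY}. All of this work averages the error probability over the messages.

With two senders, the error criterion matters. Dueck \cite{Dueck} showed that requiring a small error for every message pair can shrink a capacity region. The best studied injective example is the binary adder channel. When one user has rate $1$, the other can have rate $1/2$ under average error. Under maximal error it cannot \cite{UL,OS}, and its rate is at most $0.4228$ \cite{AKKN}. Hence the formula of \cite{KLCS} does not always hold under maximal error. Such gaps concern separate, deterministic encoders: negligible cooperation can raise a maximal-error capacity \cite{LE,NEL}, and randomized encoding closes the gap for multiple access channels \cite{Cai}.

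We ask how far the theorem of \cite{KLCS} can be strengthened in this direction, and how much of the relay's contribution survives. Expurgation and time division always keep one half of the region. We show that no larger fraction can be guaranteed at any link rate. To our knowledge, no earlier example attains this factor, even among deterministic multiple access channels that need not be injective. We do not find the maximal-error region of every channel in the class, but for our two main families we find it to within a vanishing gap. In the first family, essentially all of the relay's contribution is lost. In the second, a link of vanishing rate gives both sources their full rates under average error, whereas under maximal error the link must carry almost a whole input.

Our channels reveal both inputs except on a pseudorandom set of input pairs, a device used to study encoder cooperation in \cite{NELH,LE}. The converse shows that no large pair of codebooks can avoid this set. Its first two steps come from lifting theorems in communication complexity \cite{GLMWZ,CFKMP}: fix coordinates until the rest are well spread, then apply a spectral bound of the Lindsey type \cite{CG}. Those theorems let the alphabet grow with the number of coordinates, which is not possible in a capacity problem. We remove that requirement by extrapolating a polynomial from a short interval, in the spirit of approximate inclusion--exclusion \cite{LN}.

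Section~\ref{sec:model} describes the class and recalls its capacity region. Section~\ref{sec:main} states the outer bound and the factor-of-two theorem. Sections~\ref{sec:family} and~\ref{sec:butterfly} contain the applications.

\section{Model}\label{sec:model}
We use the class and the node numbering of \cite[Sec.~IV]{KLCS}. Logarithms are to base $2$. Source $k\in\{1,2\}$ sends $X_k$ from a finite alphabet $\cX_k$ and causes interference $T_k=t_k(X_k)$. Destinations 4 and 5 and the relay observe
\[
Y_4'=y_4(X_1,T_2),\qquad Y_5'=y_5(X_2,T_1),\qquad Y_3=f_1(X_1,Y_4')=f_2(X_2,Y_5'),
\]
where $y_4$ and $y_5$ are one-to-one in their second arguments. The relay has a noiseless link of rate $R_0\ge0$ that both destinations hear. We call such a channel an \emph{injective IRC}. When $T_k=X_k$ for both $k$, every function $Y_3$ of $(X_1,X_2)$ is allowed.

A code of length $n$ has encoders $x_k^n:\cM_k\to\cX_k^n$, a relay message $W=w(Y_3^n)$ with at most $2^{nR_0}$ values, and decoders $\hat m_1(Y_4'^n,W)$ and $\hat m_2(Y_5'^n,W)$. All these maps are deterministic. A strictly causal relay is a special case. Conversely, sending $W$ during the next block makes the relay strictly causal at a negligible cost in rate.

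Let $\cC$ and $\cC_0$ be the capacity regions for vanishing average and vanishing maximal error probability. Each message pair is decoded either always or never, so $\cC_0$ is also the zero-error capacity region. It is convex by time division.

For $l=4,5$ and a collection $V$ of random variables, put
\[
h_l(V)=\min\{H(Y_3,Y_l'\mid V,Q),\ H(Y_l'\mid V,Q)+R_0\}.
\]
By \cite[Theorem~2]{KLCS}, $\cC$ consists of the pairs $(R_1,R_2)$ that satisfy
\begin{equation}\label{eq:avg}
\begin{aligned}
R_1&\le h_4(T_2),\qquad R_2\le h_5(T_1),\\
R_1+R_2&\le\min\{h_4(T_1,T_2)+h_5(\emptyset),\ h_5(T_1,T_2)+h_4(\emptyset),\ h_4(T_1)+h_5(T_2)\},\\
2R_1+R_2&\le h_4(T_1,T_2)+h_4(\emptyset)+h_5(T_2),\\
R_1+2R_2&\le h_5(T_1,T_2)+h_5(\emptyset)+h_4(T_1)
\end{aligned}
\end{equation}
for some law under which $X_1$ and $X_2$ are independent given $Q$.

\section{Main results}\label{sec:main}
The usual counting bound compares the number of message pairs with the number of all output sequences. Our bound essentially counts only the outputs produced on a chosen set $\cG$ of input pairs. This set may be sparse, provided that it is evenly spread.

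Let $\phi$ be a function on $\cX_1\times\cX_2$. Call $\Lambda>0$ \emph{admissible} for $\phi$ if there are $\cG\subseteq\cX_1\times\cX_2$, $\kappa\ge1$ and $\delta\in(0,1)$ such that
\begin{equation}\label{eq:adm}
\Lambda\ \ge\ \bigl(\kappa|\phi(\cG)|+\delta|\cX_1||\cX_2|\bigr)\,(2e/\delta)^{4\lambda/\sqrt\Lambda},
\end{equation}
where $\lambda$ is the largest singular value of the matrix
\[
Z(x_1,x_2)=\kappa\,\mathbf 1\{(x_1,x_2)\in\cG\}-1.
\]
Let $\Theta(\phi)$ be the infimum of $\log\Lambda$ over admissible $\Lambda$. Taking $\cG=\cX_1\times\cX_2$, $\kappa=1$ and $\delta\to0$ shows that $\Theta(\phi)$ is at most the logarithm of the size of the range of $\phi$.

\begin{theorem}\label{thm:count}
Let $\Lambda$ be admissible for $\phi$, with parameters $\cG,\kappa,\delta$. Consider encoders of any length $n$ for which each sequence $\bigl(\phi(x_{1i}(m_1),x_{2i}(m_2))\bigr)_{i=1}^n$ arises from at most $L$ message pairs. Then
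\[
|\cM_1||\cM_2|\le(4e/\delta)\,L\,\Lambda^n.
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:count}.
\end{IEEEproof}

To apply this to an injective IRC, regard the outputs as functions of $(x_1,x_2)$. Let $2^{a_1}$ be the largest number of values that $Y_4'$ can take when $(T_1,T_2)$ is fixed, and define $2^{a_2}$ in the same way for $Y_5'$. We obtain counterparts of the first two sum-rate bounds in \eqref{eq:avg}.

\begin{corollary}\label{cor:outer}
For an injective IRC, every $(R_1,R_2)\in\cC_0$ satisfies
\begin{align*}
R_1+R_2&\le a_2+\min\{\Theta(Y_3,Y_4'),\ \Theta(Y_4')+R_0\},\\
R_1+R_2&\le a_1+\min\{\Theta(Y_3,Y_5'),\ \Theta(Y_5')+R_0\}.
\end{align*}
The bounds containing $R_0$ hold even if $W$ may be any function of the two messages.
\end{corollary}
\begin{IEEEproof}
In a zero-error code, $(Y_4'^n,W)$ determines $m_1$. It therefore determines $X_1^n$, $T_1^n$ and, by injectivity, $T_2^n$. This leaves at most $2^{na_2}$ values of $Y_5'^n$, each of which determines $m_2$ together with $W$. Thus at most $2^{na_2}$ message pairs share a value of $(Y_4'^n,W)$.

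Theorem~\ref{thm:count} now applies to $\phi=Y_4'$ with $L=2^{n(a_2+R_0)}$. When $W$ is a function of $Y_3^n$, it also applies to $\phi=(Y_3,Y_4')$ with $L=2^{na_2}$. Take logarithms, divide by $n$ and let $n\to\infty$. The second line follows by symmetry.
\end{IEEEproof}

The corollary is strong enough to settle the worst case.

\begin{theorem}\label{thm:half}
Every injective IRC satisfies $\frac12\cC\subseteq\cC_0$. For every $R_0\ge0$ and every $\gamma>\frac12$, there is an injective IRC with link rate $R_0$ whose maximal-error sum capacity is less than $\gamma$ times its average-error sum capacity.
\end{theorem}
\begin{IEEEproof}
Take a code with average error at most $\frac12$. For some $m_2$, at least half of the pairs $(m_1,m_2)$ are decoded correctly. Keeping only these pairs gives a zero-error code for source 1. Hence $(R_1,R_2)\in\cC$ implies $(R_1,0)\in\cC_0$, and likewise $(0,R_2)\in\cC_0$. Convexity gives the first claim.

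For the second claim, use channel B of Theorem~\ref{thm:family} below. The ratio of its two sum capacities is at most
\[
\frac{1+4/d+5/p+R_0/(d\log p)}{2-5/p},
\]
which tends to $\frac12$ as $p,d\to\infty$.
\end{IEEEproof}

\begin{remark}
The general inner bound \cite[Theorem~1]{KLCS} achieves $\cC$ on injective IRCs. It therefore cannot be made valid under maximal error by scaling it with any universal constant above $\frac12$.
\end{remark}

\section{Maximal-error capacity of two families of injective interference relay channels}\label{sec:family}
Fix a prime $p\ge5$ and an integer $d\ge5$, and put
\[
b=d\log p,\qquad c=b+4\log p,\qquad \eta=5b/p.
\]
For $d=\lfloor\sqrt p\rfloor$ and $p\to\infty$, we have $b\to\infty$, $c/b\to1$ and $\eta\to0$. Define
\[
\cP(r)=\{(R_1,R_2)\in[0,b]^2: R_1+R_2\le r\}.
\]

Let $\cX_1=\cX_2=\F^d$ and $T_k=X_k$. Write $X_k=(U_k,V_k)\in\F^4\times\F^{d-4}$, and set
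\begin{align*}
S&=(U_1,\,U_2,\,V_1+V_2),\\
\cG&=\{(x_1,x_2): u_1\cdot u_2+(v_1+v_2)\cdot(v_1+v_2)=0\}.
\end{align*}
Here the dot is the standard bilinear form over $\F$. Membership in $\cG$ depends only on $S$. Finally, let
\[
\Phi=\begin{cases}S,&(X_1,X_2)\in\cG,\\ (X_1,X_2),&\text{otherwise},\end{cases}
\]
where the two cases use disjoint sets of output symbols.

\begin{lemma}\label{lem:G}
On $\cG$, the function $S$ takes at most $p^{d+3}+p^d$ values, and $\cG$ contains at most a fraction $2/p$ of all input pairs. Every function $\phi$ with $|\phi(\cG)|\le p^{d+3}+p^d$ satisfies $\Theta(\phi)\le c+\eta$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:G}.
\end{IEEEproof}

We consider two channels:
\begin{align*}
\text{channel A:}&\quad Y_4'=Y_5'=S,\qquad Y_3=\Phi;\\
\text{channel B:}&\quad Y_4'=Y_5'=\Phi,\qquad Y_3=(X_1,X_2).
\end{align*}
Either input together with $S$ determines the other input, and $\Phi$ determines $S$. So both channels are injective IRCs.

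\begin{theorem}\label{thm:family}
For every $R_0\ge0$, channel A satisfies
\[
\cC\supseteq\cP(\min\{c+R_0,\,2b-\eta\}),\qquad \cP(c)\subseteq\cC_0\subseteq\cP(c+\eta),
\]
and channel B satisfies
\[
\cC\supseteq\cP(2b-\eta+R_0),\qquad \cP(c+R_0)\subseteq\cC_0\subseteq\cP(c+R_0+\eta).
\]
\end{theorem}
\begin{IEEEproof}
\emph{Average error.} Evaluate \eqref{eq:avg} with uniform inputs and constant $Q$. In both channels $h_l(T_1,T_2)=0$, $h_l(T_1)=h_l(T_2)=b$ and $h_4(\emptyset)=h_5(\emptyset)$. The resulting region is $\cP(h_4(\emptyset))$.

Given $\Phi$, the inputs are known outside $\cG$ and have at most $2^b$ possible values on $\cG$. Lemma~\ref{lem:G} gives $H(\Phi)\ge2b-2b/p\ge2b-\eta$. Also $H(S)=c$. The claims follow because $h_4(\emptyset)$ equals $\min\{H(\Phi),c+R_0\}$ for A and $\min\{2b,H(\Phi)+R_0\}$ for B.

\emph{Zero-error achievability.} If source 2 fixes $V_2=0$, then $S$ determines both inputs. This achieves $(b,c-b)$ without the relay. Exchanging the sources and using time division achieves $\cP(c)$ on both channels.

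On channel B, both sources can instead use all their inputs while the relay forwards $V_1$, at a cost of $2b-c$ link bits per use. Do this for a fraction $\min\{1,R_0/(2b-c)\}$ of the time, and use the first scheme for the rest. This achieves $\cP(c+R_0)$.

\emph{Converse.} Distinct messages need distinct codewords, so $R_1,R_2\le b$. We have $a_2=0$, and $\Theta(\Phi)\le c+\eta$ by Lemma~\ref{lem:G}. In channel A, the pair $(Y_3,Y_4')$ is a relabeling of $\Phi$. In channel B, $Y_4'=\Phi$. Corollary~\ref{cor:outer} gives both sum-rate bounds.
\end{IEEEproof}

\begin{remark}
Without its relay, channel A is linear and has sum capacity $c$ under both criteria. The relay sees both inputs on all but a fraction $2/p$ of the input pairs. Even so, an unlimited link adds at most $\eta$ under maximal error. For example, let $p=10007$, $d=100$ and $R_0\ge b$. The average-error sum capacity exceeds $2657$ bits, while the maximal-error sum capacity lies between $1382.0$ and $1382.7$ bits.
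\end{remark}

\begin{remark}
On channel B, a link of rate $\eta$ supports the pair $(b,b)$ under average error. Under maximal error this pair needs $R_0\ge b-4\log p-\eta$. By the last statement of Corollary~\ref{cor:outer}, the requirement persists for a relay that knows both messages. Setting $R_0=0$ shows that the factor of two is also approached by the deterministic multiple access channels with output $\Phi$.
\end{remark}

\section{Butterfly channel with a common relay link}\label{sec:butterfly}
In \eqref{eq:avg}, one relay bit can raise both rates by one bit. The simplest case is the butterfly channel $Y_4'=X_2$, $Y_5'=X_1$, $Y_3=X_1+X_2$ over $\F^d$. When $R_0=b$, forwarding $Y_3$ achieves $(b,b)$ with no errors. We now erase the relay's observation on the set $\cG$ of Section~\ref{sec:family}:
\[
Y_4'=X_2,\qquad Y_5'=X_1,\qquad
Y_3=\begin{cases}*,&(X_1,X_2)\in\cG,\\ X_1+X_2,&\text{otherwise}.\end{cases}
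\]
This is again an injective IRC with $T_k=X_k$.

\begin{theorem}\label{thm:butterfly}
For every $R_0\ge0$, this channel satisfies $\cC\supseteq[0,\min\{R_0,b-\eta\}]^2$ and
\[
[0,R_0]^2\cap\cP(b-1)\ \subseteq\ \cC_0\ \subseteq\ [0,R_0]^2\cap\cP(c+\eta).
\]
\end{theorem}
\begin{IEEEproof}
Let $r=\min\{R_0,b-\eta\}$. For uniform inputs, $H(X_1\mid X_2,Y_3)\le2b/p$, so $H(Y_3\mid X_2)\ge b-\eta$. Hence $h_4(T_2)\ge r$, $h_4(T_1)=b$ and $h_4(\emptyset)\ge b+r$. The symmetric statements hold for $h_5$. Thus $(r,r)$ satisfies \eqref{eq:avg}.

For the zero-error inner bound, let the sources take turns, with the idle source sending $0$. The active input $x_k$ is then erased only if $v_k\cdot v_k=0$. This equation has at most two solutions in one coordinate when the others are fixed. So at least $(1-2/p)2^b\ge2^{b-1}$ inputs reach the relay unchanged, and the relay can decode both messages at rates in $\cP(b-1)$. It pads the two binary messages to equal length and sends their XOR. Each destination reads the unwanted message from its own observation and cancels it.

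For the outer bound, fix $m_2$. Then $W$ must determine $m_1$, so $R_1\le R_0$, and similarly $R_2\le R_0$. The pair $(Y_3,Y_4')$ takes at most $p^d$ values on $\cG$. Lemma~\ref{lem:G} and Corollary~\ref{cor:outer} give $R_1+R_2\le c+\eta$.
\end{IEEEproof}

\begin{remark}
Take $R_0=b$ and let $p,d\to\infty$. The scheme of \cite{KLCS} still delivers $2-o(1)$ message bits per relay bit under average error. Under maximal error no scheme delivers more than $1+o(1)$, which plain routing attains asymptotically.
\end{remark}

\appendices
\s\section{Proof of Theorem~\ref{thm:count}}\label{app:count}
We first show that a polynomial with constant term $1$ and rapidly decaying coefficients cannot be too small throughout a short interval.

\begin{lemma}\label{lem:poly}
Let $F(\theta)=\sum_jF_j\theta^j$ be a real polynomial with $F_0=1$ and $|F_j|\le\sigma^j/j!$ for $j\ge1$, where $\sigma\ge0$. For every $\delta\in(0,1)$,
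\[
\max_{1-\delta\le\theta\le1}|F(\theta)|\ \ge\ \tfrac12\,(\delta/2e)^{4\sigma+1}.
\]
\end{lemma}
\begin{IEEEproof}
Put $r=\lfloor4\sigma\rfloor+1$ and $t=r+1$. Let $P$ be the polynomial of degree at most $r$ that agrees with $F$ at the $t$ points $\theta_j=1-j\delta/r$, $0\le j\le r$. The coefficient bounds give $|F^{(t)}|\le\sigma^te^\sigma$ on $[0,1]$. The interpolation remainder formula, together with $t!\ge e(t/e)^t$ and $\sigma<t/4$, gives
\[
|F(0)-P(0)|\le\frac{\sigma^te^\sigma}{t!}\le\frac1e\left(\frac{e^{5/4}}4\right)^t<\frac12 .
\]
Hence $|P(0)|\ge\frac12$. On the other hand, Lagrange's formula gives
\[
|P(0)|\le\sum_{j=0}^r\frac{|F(\theta_j)|}{(\delta/r)^r\,j!\,(r-j)!}
\le\frac{(2r/\delta)^r}{r!}\max_j|F(\theta_j)|
\le(2e/\delta)^r\max_j|F(\theta_j)|.
\]
The lemma follows since $r\le4\sigma+1$.
\end{IEEEproof}

\subsubsection{Fixing coordinates}
Choose the messages independently and uniformly. For $I\subseteq\{1,\dots,n\}$, let $X_{k,I}$ be the restriction of codeword $k$ to $I$. Call $I$ \emph{heavy} if
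\[
\Pr\{X_{1,I}=\xi_1,\ X_{2,I}=\xi_2\}\ge\Lambda^{-|I|}
\]
for some $\xi_1,\xi_2$. The empty set is heavy. Take a heavy set $I$ that is maximal under inclusion, with corresponding values $\xi_1,\xi_2$. Let $\cM_k'$ consist of the messages whose codewords equal $\xi_k$ on $I$. Then
\begin{equation}\label{eq:fix}
|\cM_1||\cM_2|\le\Lambda^{|I|}\,|\cM_1'||\cM_2'|.
\end{equation}

From now on the messages are independent and uniform on $\cM_1'$ and $\cM_2'$. Let $J$ be the complement of $I$, and let $\nu=|J|$. For $K\subseteq J$, let $\mu_{k,K}$ be the probability vector of $X_{k,K}$. Every nonempty $K\subseteq J$ satisfies
\begin{equation}\label{eq:spread}
\|\mu_{1,K}\|_\infty\,\|\mu_{2,K}\|_\infty<\Lambda^{-|K|},
\end{equation}
since otherwise $I\cup K$ would be heavy.

\subsubsection{Bounding the moments}
Put $Z_i=Z(X_{1i},X_{2i})$ and $\beta=\lambda/\sqrt\Lambda$. The matrix $Z^{\otimes|K|}$ has largest singular value $\lambda^{|K|}$, and every probability vector satisfies $\|\mu\|_2^2\le\|\mu\|_\infty$. By \eqref{eq:spread},
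\[
\Bigl|\mathbb E\prod_{i\in K}Z_i\Bigr|
=\bigl|\mu_{1,K}^{\mathsf T}Z^{\otimes|K|}\mu_{2,K}\bigr|
\le\lambda^{|K|}\|\mu_{1,K}\|_2\|\mu_{2,K}\|_2\le\beta^{|K|}.
\]
Consider the polynomial
\[
F(\theta)=\mathbb E\prod_{i\in J}(1+\theta Z_i).
\]
Its constant term is $1$, and its $j$th coefficient is at most $\binom{\nu}{j}\beta^j\le(\beta\nu)^j/j!$ in absolute value. Since $Z_i\ge-1$, it is nonnegative on $[0,1]$. By Lemma~\ref{lem:poly}, some $\theta\in[1-\delta,1]$ satisfies
\begin{equation}\label{eq:lower}
F(\theta)\ge\tfrac12(\delta/2e)^{4\beta\nu+1}.
\end{equation}

\subsubsection{Counting weighted outputs}
Label each input pair by its value of $\phi$ and by whether it lies in $\cG$. For the $\theta$ just chosen, the weight $1+\theta Z(x_1,x_2)$ is nonnegative and depends only on the label. There are $|\phi(\cG)|$ labels from $\cG$, each of weight $1+\theta(\kappa-1)\le\kappa$. There are at most $|\cX_1||\cX_2|$ other labels, each of weight $1-\theta\le\delta$.

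All pairs in $\cM_1'\times\cM_2'$ have the same values of $\phi$ on $I$. So each sequence of labels on $J$ arises from at most $L$ of these pairs. Summing the product of the weights over the pairs gives
\begin{equation}\label{eq:upper}
|\cM_1'||\cM_2'|\,F(\theta)\le L\,\bigl(\kappa|\phi(\cG)|+\delta|\cX_1||\cX_2|\bigr)^\nu .
\end{equation}
By \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:adm},
\[
|\cM_1'||\cM_2'|
\le\frac{4e}{\delta}\,L\,\Bigl[\bigl(\kappa|\phi(\cG)|+\delta|\cX_1||\cX_2|\bigr)(2e/\delta)^{4\beta}\Bigr]^\nu
\le\frac{4e}{\delta}\,L\,\Lambda^\nu .
\]
Substituting this in \eqref{eq:fix} and using $|I|+\nu=n$ proves the theorem. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:G}}\label{app:G}
A value $(u_1,u_2,v)$ of $S$ occurs on $\cG$ exactly when $u_1\cdot u_2+v\cdot v=0$. For each $u_1\ne0$ and each $v$, this equation has $p^3$ solutions $u_2$. These account for at most $p^{d+3}$ values, and $u_1=0$ accounts for at most $p^d$ more. For uniform inputs, $S$ is uniform on $p^{d+4}$ values. Hence $\cG$ has density at most $p^{-1}+p^{-4}\le2/p$.

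Take $\kappa=p$ and let $\omega$ be a primitive complex $p$th root of unity. Then
\[
Z(x_1,x_2)=\sum_{s\in\F\setminus\{0\}}
\omega^{s\,v_1\cdot v_1}\;\omega^{s(u_1\cdot u_2+2v_1\cdot v_2)}\;\omega^{s\,v_2\cdot v_2}.
\]
Since $p$ is odd, the bilinear form $u_1\cdot u_2+2v_1\cdot v_2$ is nondegenerate. Each of the $p-1$ summands is therefore a $p^d\times p^d$ matrix with orthogonal rows and entries of modulus one. Its largest singular value is $p^{d/2}$, so $\lambda\le p^{d/2+1}$.

Let $\delta=p^{-d}$ and $\Lambda=2^{c+\eta}$. Then $\Lambda\ge p^{d+4}$, which gives $\lambda/\sqrt\Lambda\le1/p$. Moreover,
\[
\kappa|\phi(\cG)|+\delta p^{2d}\le p^{d+4}+p^{d+1}+p^d\le2^c(1+2p^{-3}).
\]
The logarithm of the right side of \eqref{eq:adm} is thus at most
\[
c+\log(1+2p^{-3})+\frac4p\bigl(b+\log(2e)\bigr)\le c+\frac{4b+10}{p}\le c+\eta .
\]
The first inequality uses $4\log(2e)<9.8$ and $p\log(1+2p^{-3})<0.2$. The second uses $b\ge5\log5>10$. Hence $\Lambda$ is admissible for $\phi$. \hfill$\blacksquare$

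\end{document}
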